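# A short proof of *k*-means consistency on the line. The role of folding

Claude

*Autonomous unpublished manuscript*

**Abstract**
Kleinberg's consistency axiom asks that a clustering survive when distances within clusters shrink and distances between clusters grow. Kłopotek and Kłopotek stated that *k*-means satisfies this axiom in one dimension. Their argument tacitly assumes that no cluster is folded, that is, that each cluster keeps or reverses the order of its points. We give a short proof for all such transformations, for every *k* and every data size. It puts the transformed clusters back at their old gravity centers, and then uses Chebyshev's sum inequality and the triangle inequality. We also show that the assumption cannot be dropped: if folding is allowed, the statement is false for every $k\ge 2$. For transformations performed by continuous motion, *k*-means is consistent exactly in dimension one.

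**Keywords** Cluster analysis · Consistency property · One-dimensional data · Folding · *k*-Means algorithm

## 1 Introduction

Kleinberg (2002) proposed three axioms for clustering functions. Such a function $f$ assigns a partition of $S=\{1,\dots,n\}$ into non-empty clusters to each distance function on $S$, where distinct elements must be at positive distance. We are concerned with Euclidean distances.

**Definition 1** A *data set* in $\mathbb R^p$ is a sequence $x=(x_1,\dots,x_n)$ of distinct points. Unless stated otherwise, $p=1$.

**Property 1** *Given a partition $\Gamma$ of $S$, call a data set $y$ a $\Gamma$-transformation of a data set $x$ if*

- *(a) $|y_i-y_j|\le|x_i-x_j|$ whenever $i,j$ share a cluster of $\Gamma$, and*
- *(b) $|y_i-y_j|\ge|x_i-x_j|$ whenever they do not.*

*The function $f$ has the consistency property if $f(x)=\Gamma$ implies $f(y)=\Gamma$ for every such $y$.*

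Kłopotek and Kłopotek (2021) studied this property as a source of test data whose correct clustering is known in advance. Their main result is the following.

**Claim 1** *Theorem 4 of* Kłopotek and Kłopotek (2021). *On the real line, k-means has the consistency property.*

Their argument relies on a condition which they do not state.

**Definition 2** A data set $y$ is *non-folding* with respect to $x$ and $\Gamma$ if, when the elements of any cluster are listed by increasing $x_i$, the numbers $y_i$ are either increasing or decreasing.

The direction may vary from cluster to cluster, and whole clusters may change places. We show the following.

- Claim 1 holds for all non-folding $\Gamma$-transformations, by a short and self-contained proof (Theorem 2, Appendix A.1).
- Read literally, with folding allowed, Claim 1 is false for every $k\ge2$ (Theorem 1). The condition of Definition 2 is therefore a correction to the statement, which no proof could establish as it stands.
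- The new proof settles ties between optimal partitions and needs only a small part of condition (b) (Theorems 2 and 4).

Section 2 collects basic facts on *k*-means. Section 3 examines the original proof. Section 4 states the main theorem and its consequence for continuous transformations. Section 5 compares the two proofs and relaxes condition (b). Section 6 concludes and discusses related work.

## 2 *k*-Means algorithm

Fix $k$ with $1\le k\le n$. All partitions below have $k$ clusters. For a sequence $v\in\mathbb R^n$, let $\mu_v(D)$ be the gravity center (mean) of the $v_i$ with $i\in D$. The *k*-means cost of a partition $\Delta$ has three standard forms, obtained from one another by expanding the squares:

$$Q_v(\Delta)=\sum_{D\in\Delta}\sum_{i\in D}\bigl(v_i-\mu_v(D)\bigr)^2, \tag{1}$$

$$Q_v(\Delta)=\sum_{i\in S}v_i^2-\sum_{D\in\Delta}|D|\,\mu_v(D)^2, \tag{2}$$

$$Q_v(\Delta)=\sum_{D\in\Delta}\frac1{2|D|}\sum_{i,j\in D}(v_i-v_j)^2. \tag{3}$$

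Replacing $\mu_v(D)$ in (1) by another number $c$ raises the sum by $|D|(c-\mu_v(D))^2$. In $\mathbb R^p$, squares are replaced by squared norms.

A partition minimizing $Q_v$ is *optimal for $v$*. As in Claim 1, *k*-means stands for the ideal algorithm, which returns an optimal partition. If there are several, we let it return the first in some fixed list of all partitions.

We recall the classical fact that optimal clusters on the line are intervals (Fisher, 1958). The original proof uses it too.

**Lemma 1** *Let $\Delta$ be optimal for $v\in\mathbb R^n$, and let $m_i$ be the gravity center of the cluster containing $i$. If $i,j$ lie in different clusters and $v_i<v_j$, then $m_i<m_j$. In particular, if $v_1<\dots<v_n$, then $m_1\le\dots\le m_n$ and each cluster consists of consecutive indices.*

*Proof* Exchange $i$ and $j$ between their clusters. Measured from the old centers, the cost changes by $2(v_j-v_i)(m_j-m_i)$. Both gravity centers have moved, so passing to the new ones strictly lowers the cost. Thus $m_j\le m_i$ would contradict optimality. □

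## 3 The original proof of Claim 1 and its folding deficiency

Kłopotek and Kłopotek (2021, Appendix A.1) take a partition $\Delta$ that is optimal after the transformation and cut each cluster $C\in\Gamma$ into the pieces $C\cap D$, $D\in\Delta$. They expand the costs of $\Gamma$ and $\Delta$ over these pieces, obtaining two sums for each. They rewrite one of the four sums through distances between the centers of pieces, and then follow the change of every sum.

The key step asserts that the centers of two pieces of one cluster cannot move apart, because both approach a data point separating the pieces. The pieces are indeed separated *after* the transformation, but the step needs them to be separated *before* it.

This is guaranteed if every subset of $C$ that is consecutive in the order of $y$ is also consecutive in the order of $x$. That condition is exactly Definition 2. Applied to neighboring pairs, it says that a walk through $C$ in the order of $y$ takes single steps in the order of $x$, and such a walk cannot turn back without repeating a point. The experiments in their Section 7.1 shrink the gaps between neighboring points, so they involve no folding.

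Without the condition, the conclusion itself fails.

**Theorem 1** *For every $k\ge2$ there are a data set $x$ on the line with a unique optimal partition $\Gamma$, and a $\Gamma$-transformation $y$ of $x$ on the line, such that $\Gamma$ is not optimal for $y$.*

The example is verified in Appendix A.2. One cluster has points near $-1$, $0$ and $1$, and it is folded by $t\mapsto-|t|$. The piece near $\pm1$ and the piece near $0$ start with almost the same center, and end with centers about one unit apart.

## 4 The impact of order and dimensionality on the consistency property

The main theorem, in its correct form, reads as follows.

**Theorem 2** *Let $\Gamma$ be optimal for a data set $x$ on the line, and let $y$ be a non-folding $\Gamma$-transformation of $x$. Then $\Gamma$ is optimal for $y$, and every partition optimal for $y$ is optimal for $x$. Consequently, if k-means returns $\Gamma$ for $x$, it returns $\Gamma$ for $y$.*

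The proof is given in Appendix A.1. Note that a unique optimum remains unique, so in that case the rule for breaking ties plays no role.

Kłopotek and Kłopotek concluded that dimension one differs from all higher dimensions. This holds with no assumption on order if the transformation is a motion. Following Kłopotek and Kłopotek (2022), call a continuous family of data sets $x(t)$, $0\le t\le1$, a *continuous $\Gamma$-transformation* if $x(t')$ is a $\Gamma$-transformation of $x(t)$ whenever $t<t'$. By Definition 1, the points stay distinct throughout.

**Theorem 3** *Let $k\ge2$. Then k-means is consistent under continuous $\Gamma$-transformations in $\mathbb R^p$ if and only if $p=1$.*

*Proof* Distinct points moving continuously on a line keep their order, so Theorem 2 applies when $p=1$.

For $p\ge2$, place the final data set $x$ of Appendix A.2 on the first axis of a coordinate plane. Move each point $x_i>0$ of its cluster $A$ along $x_i(\cos\theta,\sin\theta)$, $0\le\theta\le\pi$, and keep all other points fixed. Distances between moving points do not change. The squared distance from a moving point to a fixed point $(c,0)$ is $x_i^2+c^2-2cx_i\cos\theta$. It is non-increasing in $\theta$ for the fixed points of $A$, where $c\le0$. It is increasing for the other clusters, where $c>0$.

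No points collide, since their distances from the origin are distinct. The motion ends at the data set $y$ of Appendix A.2, for which $\Gamma$ is not optimal. □

## 5 Reasons for one-dimensional consistency

The original proof treats the shrinking and the separation of clusters at the same time, which is why it must cut two partitions into common pieces. The proof in Appendix A.1 treats them one after the other. It passes through a data set $z$ whose clusters have their new shapes but their old gravity centers.

From $x$ to $z$ the centers stand still, so the comparison of costs reduces to the sign of one linear sum. From $z$ to $y$ the clusters are rigid and no distance decreases, so the comparison can be read off (3). No intersections of clusters, expansions over pieces or distances between centers of pieces are needed.

The argument also shows how little separation is required.

**Theorem 4** *Theorem 2 remains true if condition (b) of Property 1 is replaced by either of the following.*

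- *(b1) For any two clusters, the two elements of their union that are outermost in $x$ are at least as far apart in $y$ as in $x$.*
- *(b2) Each cluster keeps the order of its points, and the shifts $\mu_y(C)-\mu_x(C)$ are non-decreasing when the clusters are listed from left to right in $x$.*

*Proof* In Appendix A.1, condition (b) is used only to obtain (7), and only for the pairs named in (b1). Under (b2), we have $y_i-z_i=\mu_y(C)-\mu_x(C)$ for $i\in C$. Hence $y_i-z_i$ is non-decreasing in $i$, which gives (7) directly. □

## 6 Conclusions

On the line, *k*-means is consistent under every $\Gamma$-transformation that does not fold a cluster, while folding can change the optimum. By Theorem 4, a generator of one-dimensional test data may shrink the gaps inside clusters independently, provided that the clusters stay in order and neighboring gravity centers do not approach each other.

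The one-dimensional theorem is due to Kłopotek and Kłopotek (2021), and theirs is the only earlier proof known to us. They also gave examples of inconsistency in two and three dimensions.

Both steps of our proof have antecedents. The idea of treating shrinkage about gravity centers separately from the motion of clusters appears in the centric and motion consistency of Kłopotek and Kłopotek (2022). They show that uniformly shrinking a cluster toward its center preserves the optimum, and Kłopotek (2022) extends this to subsets of a cluster. More generally, Jourdain and Pagès (2020, Corollary 1.2) show that an optimal quadratic quantizer of a measure stays optimal for every measure lying, in convex order, between that measure and its quantization. Our Step 1 is a finite one-dimensional instance of this principle, proved directly. The end of Step 2 is the known outer consistency of *k*-means (Ackerman et al., 2010).

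None of these results is assumed in the proof. What we believe to be new is the observation that every non-folding $\Gamma$-transformation of the line splits into these two steps, together with the counterexample of Theorem 1.

## Appendix A: Proofs of selected theorems

### A.1 Proof of Theorem 2

*Proof* Number the points so that $x_1<\dots<x_n$. By Lemma 1, each cluster $C\in\Gamma$ consists of consecutive indices. Move each transformed cluster rigidly back to its old center by setting

$$z_i=\mu_x(C)\pm\bigl(y_i-\mu_y(C)\bigr),\qquad i\in C.$$

As $y$ is non-folding, the sign can be chosen for each $C$ so that $z$ increases along $C$.

Put $e_i=x_i-z_i$. For $i<j$ in $C$, condition (a) gives $z_j-z_i\le x_j-x_i$. Also $\mu_z(C)=\mu_x(C)$. Therefore

$$e\text{ is non-decreasing along }C,\qquad\sum_{i\in C}e_i=0. \tag{4}$$

In particular $e_{\min C}\le0\le e_{\max C}$, so

$$x_{\min C}\le z_{\min C}\le z_{\max C}\le x_{\max C}. \tag{5}$$

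It follows that $z_1<\dots<z_n$.

*Step 1: from $x$ to $z$.* Let $\Delta$ be any partition optimal for $z$, and put $m_i=\mu_z(D)$ for $i\in D\in\Delta$. By Lemma 1, $m$ is non-decreasing. So (4) gives Chebyshev's sum inequality on each $C\in\Gamma$:

$$\sum_{i\in C}m_ie_i=\frac1{2|C|}\sum_{i,j\in C}(m_i-m_j)(e_i-e_j)\ge0.$$

Using the $m_i$ as trial centers for $x$, we obtain

$$
\begin{aligned}
Q_x(\Delta)-Q_z(\Delta)&\le\sum_i\bigl((x_i-m_i)^2-(z_i-m_i)^2\bigr)\\
&=\sum_i(x_i^2-z_i^2)-2\sum_im_ie_i\\
&\le\sum_i(x_i^2-z_i^2)=Q_x(\Gamma)-Q_z(\Gamma).
\end{aligned}\tag{6}
$$

The last equality follows from (2), since $\Gamma$ has the same centers in $x$ and $z$. Hence

$$0\le Q_x(\Delta)-Q_x(\Gamma)\le Q_z(\Delta)-Q_z(\Gamma)\le0.$$

So $\Gamma$ is optimal for $z$, and $\Delta$ is optimal for $x$.

*Step 2: from $z$ to $y$.* Within each cluster of $\Gamma$, the distances in $y$ and $z$ agree. Let $i<j$ lie in different clusters $C,C'$, and put $a=\min C$, $b=\max C'$. By (5), condition (b) and the triangle inequality,

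$$z_b-z_a\le x_b-x_a\le|y_b-y_a|\le(z_i-z_a)+|y_j-y_i|+(z_b-z_j).$$

Thus

$$0<z_j-z_i\le|y_j-y_i|. \tag{7}$$

By (3) and Step 1, every partition $\Pi$ satisfies

$$Q_y(\Pi)\ge Q_z(\Pi)\ge Q_z(\Gamma)=Q_y(\Gamma).$$

So $\Gamma$ is optimal for $y$. If $\Pi$ is also optimal for $y$, equality holds throughout. Then $\Pi$ is optimal for $z$, and by Step 1 it is optimal for $x$. □

### A.2 Proof of Theorem 1

*Proof* We first take $k=2$ and allow points to coincide. Let $A$ consist of 50 points at $-1$, 900 points at $0$ and 50 points at $1$. Let $B$ consist of one point at $9$, and put $\Gamma=\{A,B\}$. Then $\sum_i x_i^2=181$ and $Q_x(\Gamma)=100$.

*$\Gamma$ is the unique optimum.* By Lemma 1, in an optimal partition the point $9$ is grouped with $r$ largest points of $A$, for some $0\le r\le999$. These points have sum $s=\min(r,50,1000-r)$, and the rest of $A$ has sum $-s$. By (2), the cost is

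$$181-\frac{(9+s)^2}{r+1}-\frac{s^2}{1000-r}.$$

- If $1\le r\le500$, the first fraction is at most $(9+s)^2/(s+1)=s+17+64/(s+1)$. This convex function is below $69$ at $s=1$ and $s=50$, hence also in between. The second fraction is at most $2500/500=5$.
- If $r>500$, the first fraction is at most $59^2/502<7$, and the second is at most $s\le50$.

In both cases the cost exceeds $107$. Therefore $r=0$.

*Folding destroys optimality.* Put $y_i=-|x_i|$ for $i\in A$, and $y_i=x_i$ otherwise. The map $t\mapsto-|t|$ increases no distance and moves no point to the right, so $y$ satisfies (a) and (b). It has 100 points at $-1$, 900 points at $0$ and one point at $9$. Hence

$$Q_y(\Gamma)=100-\frac{100^2}{1000}=90.$$

Separating the points at $-1$ from all the others costs only $81-81/901<90$.

*Larger $k$.* Add singleton clusters at $100,200,\dots,100(k-2)$ and leave them fixed. Conditions (a) and (b) still hold. A cluster containing a new point together with any other point costs at least $91^2/2>100$. So every optimal partition of $x$ keeps the new points as singletons, and both comparisons above are unchanged.

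*Distinct points.* Perturb the points of $A$ so that their absolute values become pairwise distinct, and define $y$ by the same formula. For a small enough perturbation, $x$ and $y$ are data sets in the sense of Definition 1, and (a) and (b) hold for the same reasons as before. The unique optimality of $\Gamma$ for $x$ and its non-optimality for $y$ amount to finitely many strict inequalities between continuous functions of $x$, so they persist. □
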